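\documentclass[final,leqno]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\iunit}{{\mathfrak i}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\PD}{\mathcal P}
\newcommand{\QT}{\mathcal{QT}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Geometric means of positive definite quasi-Toeplitz matrices:
a short proof from three axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quasi-Toeplitz matrix is an operator $T(a)+K$ on $\ell^2$, where $T(a)$ is the Toeplitz matrix of a continuous symbol $a$ and $K$ is compact. Bini, Iannazzo and Meng proved that the ALM, NBMP, weighted and Karcher means of positive definite quasi-Toeplitz matrices are quasi-Toeplitz, and that the symbol of the mean is the corresponding geometric mean of the symbols.

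We derive this theorem from one elementary comparison with Laurent matrices. The argument covers every mean of positive definite operators that is monotone, is congruence invariant, and reduces to $A_1^{w_1}\cdots A_p^{w_p}$ on commuting operators. It uses neither the algebra structure of quasi-Toeplitz matrices nor the construction of the mean. We also recover the convergence results for the iterations, and show that the symbols of the ALM iterates converge in the Wiener norm as soon as the given symbols lie in the Wiener algebra.
\end{abstract}

\section{Introduction}

Three or more positive definite matrices can be averaged geometrically in many ways. Ando, Li and Mathias \cite{alm} listed the properties that such an average should have, and built one, the ALM mean, by a recursive limit process. A faster process gives the NBMP mean \cite{nakamura,bmp}, which has a weighted version \cite{lll}, while the Karcher mean is defined by a nonlinear equation. All four means make sense for positive definite operators on a Hilbert space \cite{ll08,nakamura,lll,ll14}.

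Bini, Iannazzo and Meng \cite{bim} determined how these means act on quasi-Toeplitz matrices. Let $A_i=T(a_i)+K_i$, $i=1,\ldots,p$, be positive definite, with $a_i$ continuous and $K_i$ compact. They proved that each of the four means has the form $T(g)+K_G$, where $K_G$ is compact and $g=(a_1\cdots a_p)^{1/p}$, or $g=a_1^{w_1}\cdots a_p^{w_p}$ in the weighted case. They also proved that the symbols and the compact parts of the iterates converge separately, and that the symbols of the ALM iterates converge in the Wiener norm under any one of three regularity conditions. These are Theorems 15 and 17--21 of \cite{bim}, in the numbering of the arXiv version.

The proof in \cite{bim} follows the construction of each mean. It starts from the fact that quasi-Toeplitz matrices form a $C^*$-algebra, computes the symbol of a function of a matrix, and carries this information through the iterations. Part of this work can be shortened by noting that the symbol map is a $*$-homomorphism, but one must still show, for each mean, that it stays in the algebra. For the Karcher mean this step is taken from Lawson's theorem on general $C^*$-algebras \cite{lawson}, which rests on a converse of the inverse function theorem and on analytic continuation; Lim and P\'alfia \cite{lp-L1} obtained the same theorem by nonlinear semigroup methods. Among related works, \cite{bim-gsi} treats power means of quasi-Toeplitz matrices, and \cite{flst} proves an asymptotic analogue for Karcher means of finite matrices by analyzing a Richardson iteration. Nakagawa \cite{nakagawa} gives an integral representation, based on noncommutative Choquet theory, for monotone and congruence invariant means that also respect direct sums and decreasing strong limits.

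In this paper we show that the theorem follows directly from three of the Ando--Li--Mathias properties: consistency with scalars, monotonicity and congruence invariance. Far from the top left corner, $A_i$ looks like the doubly infinite Laurent matrix $L(a_i)$. The Laurent matrices commute, so their mean is exactly $L(g)$. A slowly varying cutoff turns the resemblance into two operator inequalities, and these pass to the mean. The whole argument consists of Lemma \ref{lem:compare} and Theorem \ref{thm:main}. Since each iterate is itself a mean with the same three properties, the statements on the iterations follow too. A closed formula for their symbols then gives convergence in the Wiener norm for all $a_i$ in the Wiener algebra, without the regularity conditions of \cite{bim}.

Apart from textbook operator theory, we take from the literature the existence of the four means as operators on $\ell^2$, without which the theorem cannot be stated, the basic properties of the mean of two operators, and the Wiener--L\'evy theorem. No result of \cite{bim}, \cite{lawson} or \cite{lp-L1} is used, and we never need to know that a product of quasi-Toeplitz matrices is quasi-Toeplitz.

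The individual devices have well-known origins. Our cutoffs are a concrete variant of quasicentral approximate units \cite{arveson}. Lemma \ref{lem:compare} is an approximate form of the transformer inequality of Kubo and Ando \cite{ka}, and its proof uses the spectral radius as in Pedersen's proof of the L\"owner--Heinz inequality \cite{pedersen}. The stability of the axioms under composition is used in \cite{alm,poloni}, the formula for the ALM symbols is equivalent to \cite[Lemma 16]{bim}, and Lemma \ref{lem:karcher} is a shortcut through the power mean argument of Lim and P\'alfia \cite{lp12}.

Section \ref{sec:prel} fixes the notation and proves the comparison lemma. Section \ref{sec:main} contains the main theorem and its application to the four means, and Section \ref{sec:conc} closes with two questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $\ell^2$ for the space of square summable complex sequences indexed by $1,2,\ldots$, and regard it as a subspace of $\ell^2(\Z)$. Norms of vectors and operators are denoted by $\|\cdot\|$. For self-adjoint operators, $A\le B$ means that $x^*Ax\le x^*Bx$ for all $x$. A bounded operator $A$ on $\ell^2$ is \emph{positive definite} if $A\ge\gamma I$ for some $\gamma>0$, and $\PD$ is the set of these operators. Tuples are written $\bA=(A_1,\ldots,A_p)$, and operations on them act on each component.

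We denote by $Q_n$ the orthogonal projection of $\ell^2$ onto the coordinates $j>n$. Recall that $\|KQ_n\|\to0$ for every compact $K$. Finally, $C_{2\pi}$ is the algebra of continuous $2\pi$-periodic functions with the uniform norm $\|\cdot\|_\infty$, and $\hat a(m)$ is the $m$th Fourier coefficient of $a\in C_{2\pi}$.

\subsection{Means of operators}

Let $w=(w_1,\ldots,w_p)$ have nonnegative entries with sum $1$. We call a map $G:\PD^p\to\PD$ a \emph{$w$-mean} if it has the following properties.
\begin{enumerate}
\item[(P1)] $G(\bA)=A_1^{w_1}\cdots A_p^{w_p}$ whenever $A_1,\ldots,A_p$ commute.
\item[(P2)] $G(\bA)\le G(\bB)$ whenever $A_i\le B_i$ for all $i$.
\item[(P3)] $G(C^*\bA C)=C^*G(\bA)C$ for every bounded invertible $C$.
\end{enumerate}
The choice $C=\sqrt c\,I$ in (P3) gives $G(c\bA)=cG(\bA)$ for $c>0$. The basic example is
\[
A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2},\qquad 0\le t\le1,
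\]
which is a $(1-t,t)$-mean \cite{ka}.

The next lemma compares the means of two tuples that are almost intertwined by an operator of finite rank.

\begin{lemma}\label{lem:compare}
Let $G$ be a $w$-mean, let $\gamma,\epsilon>0$, and let $\bA,\bB\in\PD^p$ with $B_i\ge\gamma I$ for all $i$. If $V$ has finite rank, $\|V\|\le1$, and
\begin{equation}\label{eq:almost}
\|A_iV-VB_i\|<\gamma\epsilon,\qquad i=1,\ldots,p,
\end{equation}
then $V^*G(\bA)V\le(1+\epsilon)G(\bB)$.
\end{lemma}

\begin{proof}
The spectrum of $V$ is finite. Hence, for all small $\delta>0$, the operator $C=(V+\delta I)/(1+\delta)$ is invertible, has norm at most $1$, and satisfies \eqref{eq:almost} in place of $V$. The self-adjoint operator $B_i^{-1/2}C^*A_iCB_i^{-1/2}$ is similar to $C^*A_iCB_i^{-1}$, so its spectral radius is at most
\[
\|A_iCB_i^{-1}\|=\|C+(A_iC-CB_i)B_i^{-1}\|\le1+\epsilon.
\]
Therefore $C^*A_iC\le(1+\epsilon)B_i$ for all $i$. By (P2) and (P3) we get $C^*G(\bA)C\le(1+\epsilon)G(\bB)$, and it remains to let $\delta\to0$.
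\end{proof}

\subsection{Laurent and quasi-Toeplitz matrices}

The Laurent matrix $L(a)=(\hat a(k-j))_{j,k\in\Z}$ of $a\in C_{2\pi}$ represents multiplication by $a$ in the Fourier basis $(e^{-\iunit kt})_{k\in\Z}$. Thus $\|L(a)\|=\|a\|_\infty$, $L(a)L(b)=L(ab)$, and $L(a)^s=L(a^s)$ if $a>0$. The Toeplitz matrix $T(a)$ is the submatrix with $j,k\ge1$, so that $\|T(a)\|\le\|a\|_\infty$ and $x^*T(a)x=x^*L(a)x$ for $x\in\ell^2$.

The set of quasi-Toeplitz matrices is
\[
\QT=\{T(a)+K\,:\,a\in C_{2\pi},\ K\text{ compact on }\ell^2\}.
\]
Let $A=T(a)+K\in\QT$, let $x\in\ell^2(\Z)$ have finite support, and let $x^{(m)}$ be $x$ shifted $m$ places to the right. Then $x^{(m)}\in\ell^2$ for large $m$ and $Kx^{(m)}\to0$, whence $x^*L(a)x=\lim_m (x^{(m)})^*Ax^{(m)}$. So $A$ determines its \emph{symbol} $a$, and
\begin{equation}\label{eq:pos}
A\ge\gamma I\quad\text{implies}\quad L(a)\ge\gamma I,\quad\text{that is,}\quad a\ge\gamma.
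\end{equation}

The Wiener algebra $\W$ is the Banach algebra of all $a\in C_{2\pi}$ for which $\|a\|_\W=\sum_m|\hat a(m)|$ is finite. We need one case of the Wiener--L\'evy theorem \cite[Chapter VI]{zygmund}: if $a\in\W$ is strictly positive, then $\log a\in\W$.

\section{Geometric means of $\QT$ matrices}\label{sec:main}

We first treat an arbitrary $w$-mean. For the particular means, it will then be enough to check (P1)--(P3).

\begin{theorem}\label{thm:main}
Let $G$ be a $w$-mean, and let $A_i=T(a_i)+K_i\in\QT$ be positive definite for $i=1,\ldots,p$. Then the symbols $a_i$ are strictly positive, and
\[
G(\bA)=T(g)+K_G,\qquad g=a_1^{w_1}\cdots a_p^{w_p},
\]
where $K_G$ is compact and self-adjoint.
\end{theorem}

\begin{proof}
Choose $\gamma>0$ with $A_i\ge\gamma I$ for all $i$. By \eqref{eq:pos} we have $L(a_i)\ge\gamma I$ and $a_i\ge\gamma$. In particular, $K_G:=G(\bA)-T(g)$ is self-adjoint. Fix $\epsilon>0$.

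By an \emph{$n$-cutoff} we mean an operator $D:\ell^2(\Z)\to\ell^2$, $(Dx)_j=d_jx_j$, where the sequence $(d_j)_{j\in\Z}$ has finite support and
\[
0\le d_j\le1,\qquad |d_{j+1}-d_j|\le1/n,\qquad d_j=0\ \text{ for }j\le n.
\]
For a trigonometric polynomial $q$, the $(j,k)$ entry of $T(q)D-DL(q)$ is $\hat q(k-j)(d_k-d_j)$, so its $m$th diagonal has norm at most $|m\,\hat q(m)|/n$. Since $D=Q_nD$ and $\|D\|\le1$, it follows that
\[
\|A_iD-DL(a_i)\|\le\|K_iQ_n\|+2\|a_i-q\|_\infty+\frac1n\sum_m|m\,\hat q(m)|.
\]
Taking first $q$ close to $a_i$ and then $n$ large, we can fix $n$ such that
\begin{equation}\label{eq:cutoff}
\|A_iD-DL(a_i)\|<\gamma\epsilon\qquad\text{for all $i$ and all $n$-cutoffs $D$.}
\end{equation}

Let $U:\ell^2\to\ell^2(\Z)$ be any unitary operator. The operators $B_i=U^*L(a_i)U$ commute, so $G(\bB)=U^*L(g)U$ by (P1). By \eqref{eq:cutoff}, Lemma \ref{lem:compare} applies to $\bA$, $\bB$ and $V=DU$. Taking adjoints in \eqref{eq:almost}, we see that it also applies to $\bB$, $\bA$ and $V^*$. The two conclusions read
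\begin{equation}\label{eq:two}
D^*G(\bA)D\le(1+\epsilon)L(g),\qquad DL(g)D^*\le(1+\epsilon)G(\bA).
\end{equation}

Now let $x$ be a unit vector with finite support $S\subset\{j:j>2n\}$. The sequence $d_j=\max\{0,\,1-\operatorname{dist}(j,S)/n\}$ defines an $n$-cutoff with $Dx=x$ and $D^*x=x$. Evaluating \eqref{eq:two} at $x$, we find that each of the two positive numbers $x^*G(\bA)x$ and $x^*T(g)x$ is at most $1+\epsilon$ times the other. Hence
\[
|x^*K_Gx|\le\epsilon\,x^*T(g)x\le\epsilon\|g\|_\infty.
\]
These vectors $x$ are dense in the unit sphere of $Q_{2n}\ell^2$, and $K_G$ is self-adjoint, so $\|Q_{2n}K_GQ_{2n}\|\le\epsilon\|g\|_\infty$. Since $K_G-Q_{2n}K_GQ_{2n}$ has finite rank and $\epsilon$ is arbitrary, $K_G$ is compact.
\end{proof}

\subsection{ALM, NBMP and weighted means}

These means are defined by recursion on $p$. Let $w$ have positive entries with sum $1$, and put $w^{(i)}=(w_j/(1-w_i))_{j\ne i}$. For $p=2$ set $G_w(A_1,A_2)=A_1\#_{w_2}A_2$. For $p\ge3$, the mean $G_w(\bA)$ is the common limit of the sequences
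\begin{equation}\label{eq:iter}
A_i^{(0)}=A_i,\qquad
A_i^{(k+1)}=A_i^{(k)}\#_{s_i}G_{w^{(i)}}\bigl((A_j^{(k)})_{j\ne i}\bigr),\qquad i=1,\ldots,p.
\end{equation}
Equal weights and $s_i=1$, at every level of the recursion, give the \emph{ALM mean}. The choice $s_i=1-w_i$ gives the \emph{weighted mean}, which for equal weights is the \emph{NBMP mean}. The definitions are legitimate: for every $\bA\in\PD^p$, the $p$ sequences converge to one element of $\PD$ in the Thompson metric, and hence in norm \cite{alm,ll08,nakamura,lll}.

In each case, the number $r=1-s_i/(1-w_i)$ is independent of $i$, namely
\[
r=-\frac1{p-1}\quad\text{(ALM)},\qquad r=0\quad\text{(NBMP and weighted)}.
\]
We agree that $r^0=1$, and we write $e_i$ for the $i$th unit vector of $\mathbb R^p$.

\begin{lemma}\label{lem:iter}
In each of the three constructions, $G_w$ is a $w$-mean. For $p\ge3$, the map $\bA\mapsto A_i^{(k)}$ is a $u_i^{(k)}$-mean, where $u_i^{(k)}=w+r^k(e_i-w)$.
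\end{lemma}

\begin{proof}
Properties (P2) and (P3) hold for $\#_t$, and they are preserved by composition and by norm limits. We prove (P1) by induction on $p$, the case $p=2$ being that of $\#_{w_2}$. If the $A_j$ commute, then so do all products of their powers. By the inductive hypothesis, each $A_i^{(k)}$ is such a product, and its vector of exponents is obtained from the convex combinations
\[
u_i^{(0)}=e_i,\qquad
u_i^{(k+1)}=(1-s_i)u_i^{(k)}+\frac{s_i}{1-w_i}\sum_{j\ne i}w_ju_j^{(k)}.
\]
The stated formula solves this recurrence, because $\sum_{j\ne i}w_j(e_j-w)=-w_i(e_i-w)$. As $|r|<1$, the exponents tend to $w$, which gives (P1) for $G_w$.
\end{proof}

Theorem \ref{thm:main} therefore applies both to the iterates and to their limit.

\begin{theorem}\label{thm:iter}
Let $p\ge3$, let $A_i=T(a_i)+K_i\in\QT$ be positive definite for $i=1,\ldots,p$, and set $g=a_1^{w_1}\cdots a_p^{w_p}$. For the ALM, NBMP and weighted iterations \eqref{eq:iter}, the following hold for all $i$.
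\begin{enumerate}
\item $G_w(\bA)=T(g)+K_G\in\QT$.
\item $A_i^{(k)}=T(a_i^{(k)})+K_i^{(k)}\in\QT$ for $k\ge0$, where $a_i^{(k)}=g\,(a_i/g)^{r^k}$. These symbols are the functions generated by \eqref{eq:iter} from $a_1,\ldots,a_p$. For the NBMP and weighted iterations, $a_i^{(k)}=g$ for $k\ge1$.
\item $\|a_i^{(k)}-g\|_\infty\to0$ and $\|K_i^{(k)}-K_G\|\to0$ as $k\to\infty$.
\item If $a_1,\ldots,a_p\in\W$, then $g,a_i^{(k)}\in\W$ and $\|a_i^{(k)}-g\|_\W\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 and the formula in part 2 follow from Theorem \ref{thm:main} and Lemma \ref{lem:iter}. The same lemma, applied to $a_1(t)I,\ldots,a_p(t)I$, shows that the scalar iteration produces the values $a_i^{(k)}(t)$.

Put $h_i=\log a_i-\sum_jw_j\log a_j$, so that $a_i^{(k)}=g\exp(r^kh_i)$. The exponential series gives
\begin{equation}\label{eq:rate}
\|a_i^{(k)}-g\|_\infty\le\|g\|_\infty\bigl(\exp(|r|^k\|h_i\|_\infty)-1\bigr)\to0.
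\end{equation}
Consequently $K_i^{(k)}-K_G=(A_i^{(k)}-G_w(\bA))-T(a_i^{(k)}-g)$ tends to zero in norm, which proves part 3. If every $a_j$ is in $\W$, then so is every $\log a_j$, and hence so are $h_i$, $g=\exp(\sum_jw_j\log a_j)$ and $a_i^{(k)}$. Since $\W$ is a Banach algebra, \eqref{eq:rate} holds with $\|\cdot\|_\W$ in place of $\|\cdot\|_\infty$. This proves part 4.
\end{proof}

\begin{remark}
In \cite[Theorem 18]{bim}, convergence in the Wiener norm is obtained when the symbols are (a) H\"older continuous with exponent greater than $1/2$, or (b) H\"older continuous and of bounded variation, or (c) absolutely continuous with derivative in $L^2$. Each of these is a classical sufficient condition for membership in $\W$ \cite[Section I.6]{katznelson}, so part 4 contains that theorem.

Part 4 implies that the Toeplitz parts are bounded, and converge, as operators on $\ell^\infty$. The compact parts need not be bounded on $\ell^\infty$, as one sees by taking $A_1=\cdots=A_p=I+vv^*$ with $v\in\ell^2\setminus\ell^1$.
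\end{remark}

\subsection{Karcher mean}

Let $w$ again have positive entries with sum $1$; the case of equal weights is the one considered in \cite{bim}. For every $\bA\in\PD^p$, the Karcher equation
\begin{equation}\label{eq:karcher}
\sum_{i=1}^pw_i\log(X^{-1/2}A_iX^{-1/2})=0
\end{equation}
has a solution $X\in\PD$ \cite[Theorem 6.5]{ll14}. It is constructed there as a strong limit, which says nothing about membership in $\QT$, since every bounded operator is a strong limit of compact ones. Uniqueness and (P1)--(P3) are also in \cite{ll14}. We give a direct proof, so that only existence is borrowed.

\begin{lemma}\label{lem:karcher}
The solution $X=\Lambda_w(\bA)$ of \eqref{eq:karcher} in $\PD$ is unique, and $\Lambda_w$ is a $w$-mean.
\end{lemma}

\begin{proof}
Since $M^t=I+t\log M+O(t^2)$ in norm for $M\in\PD$, equation \eqref{eq:karcher} is equivalent to
\begin{equation}\label{eq:first}
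\sum_iw_i\,(X\#_tA_i)=X+O(t^2)\qquad\text{as }t\to0^+.
\end{equation}
Let $X$ and $Y$ be solutions for $\bA$ and $\bB$, where $A_i\le B_i$ for all $i$, and let $\lambda>0$ be the least number with $X\le\lambda Y$. Then
\[
X\#_tA_i\le(\lambda Y)\#_tB_i=\lambda^{1-t}\,(Y\#_tB_i).
\]
Summing with the weights $w_i$, and using \eqref{eq:first} and $Y\in\PD$, we obtain $X\le(\lambda^{1-t}+ct^2)Y$ for a constant $c$ and all small $t>0$. By minimality, $\lambda-\lambda^{1-t}\le ct^2$. Dividing by $t$ and letting $t\to0$ gives $\lambda\log\lambda\le0$. Thus $\lambda\le1$, that is, $X\le Y$.

This proves uniqueness, by taking $\bB=\bA$, and also (P2). Property (P3) holds because \eqref{eq:first} is preserved by congruence, and (P1) holds because $A_1^{w_1}\cdots A_p^{w_p}$ solves \eqref{eq:karcher} when the $A_i$ commute.
\end{proof}

Combining Lemma \ref{lem:karcher} with Theorem \ref{thm:main} settles the last of the four cases.

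\begin{theorem}
If $A_i=T(a_i)+K_i\in\QT$ is positive definite for $i=1,\ldots,p$, then \eqref{eq:karcher} has exactly one positive definite solution. This solution belongs to $\QT$, and its symbol is $a_1^{w_1}\cdots a_p^{w_p}$.
\end{theorem}

\section{Conclusions and open issues}\label{sec:conc}

The quasi-Toeplitz structure of a geometric mean of positive definite $\QT$ matrices, and the formula for its symbol, are forced by (P1)--(P3). In particular, any two means with these properties and the same weights differ on such matrices by a compact operator, and a new mean of this kind needs no separate analysis.

Two questions are not answered by our argument. The first is which decay rate of the correction $K_G$ the three properties imply for smooth symbols; the experiments in \cite{bim} show a rapid decay for banded Toeplitz matrices. The second concerns semidefinite matrices whose symbols have zeros. These lie outside both the theorem of \cite{bim} and our proof, which uses the lower bound $\gamma$ in an essential way.

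\end{document}
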